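# On the Failure of Gradient Cancellation in Convolutional Bayesian Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian averaging has been proposed as a defence against gradient-based attacks. When the data lie in a linear subspace, the expected gradient of an infinitely-wide fully connected Bayesian Neural Network (BNN) has no component orthogonal to it. The same has been stated for convolutional BNNs. In this paper we ask on which subspaces this is true, and how much of the gradient survives on the others. For convolutional ReLU networks of any depth, we prove that cancellation forces the subspace to split into pieces of dimension at most the size of one filter. For $N$ Gaussian images with $d$ pixels in a typical subspace of dimension $k$, where $d^{\eta}\le k\le cd$, and targets drawn from the prior, the surviving fraction of the squared gradient has exact order $\min(1,N/d)$. As a consequence, one gradient step of strength $d^{-1/2}$ can move the prediction by a constant, on data for which a fully connected BNN resists every attack of strength $o(k^{-1/2})$. Finally, without dense hidden layers, the values of a convolutional network on a generic subspace of dimension twice its receptive field determine it everywhere, up to a linear function.

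## I. Introduction

Adversarial examples are often attributed to directions that leave the data manifold, about which the training set appears to say nothing. Bortolussi et al. [1], building on [2], turned this observation into an argument for BNNs. A network that fits data in a linear subspace $\mathcal M$ has a partner with the same values on $\mathcal M$ and the opposite orthogonal gradient. They proved that, at infinite width, these gradients cancel in the posterior average. Their proof treats fully connected networks. In a footnote and in the discussion of their Corollary 1, they state that the result extends to Convolutional Neural Networks (CNNs).

A convolutional kernel, however, depends on inner products between patches. The gradient of such an inner product is an image with all but one patch erased, and it need not lie in $\mathcal M$. We therefore ask: *on which subspaces does a convolutional BNN cancel its orthogonal gradients, and how much survives when it does not?* We find that cancellation is exceptional, and that it typically fails by the largest possible order of magnitude.

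Our contributions are the following.

- A proof that a CNN without dense hidden layers is determined, up to a linear function, by its values on $\mathcal M$, under a necessary and sufficient condition on $\mathcal M$ (Proposition 1). In the large-data limit at least half of the squared gradient then survives, and all of it survives with bounded activations (Theorem 3).
- A proof that cancellation requires every component of $\mathcal M$ to have dimension at most the filter size, with an exact criterion when there is one component (Theorem 1).
- Matching upper and lower bounds on the surviving gradient at every sample size (Theorem 2), and a separation by a factor $\sqrt{d/k}$ between the robustness of convolutional and fully connected BNNs (Corollary 1).

Section II fixes the model. Section III concerns individual networks, and Section IV their posterior average. Section V discusses the scope of the results, and Section VI works through band-limited images.

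### A. Related Work

Feng et al. [3] broke BNN defences experimentally, but explicitly did not contest the theory of [1], [2]. Izmailov et al. [4] showed that first-layer weights keep their prior along linear dependencies of the inputs or, for CNNs, of the patches. Melamed et al. [5] proved that two-layer fully connected networks trained on a subspace have large orthogonal gradients, and the recent work [6] treats CNNs whose patches lie in a proper subspace. In [5], [6] the vulnerability comes from randomly initialised weights that training never changes. Our mechanism is different: the patches have full rank, and the gradient is that of the exact posterior mean.

Convolution has been linked to vulnerability through a bias towards high frequencies [7], analysed for linear networks, and through shift invariance [8]. Daniely and Mehalel [9] find small adversarial perturbations for random, untrained CNNs. We know of no earlier bound on the orthogonal gradient of a convolutional posterior mean.

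Our proofs borrow several ideas. Removing low-degree polynomials to decorrelate features is standard in high-dimensional kernel regression [10]. Deriving a one-step attack from a large gradient and local linearity follows [11]. The condition in Proposition 1 is the injectivity condition for sampling a union of subspaces [12], and its conclusion is related to the uniqueness of ridge function representations [13].

## II. Background

Images are vectors in $\mathbb R^d$, indexed by pixels $a\in(\mathbb Z/n\mathbb Z)^2$, with $d=n^2$. The data lie in a linear subspace $\mathcal M$ of dimension $k\geq1$. We write $P$ and $P^\perp$ for the projections onto $\mathcal M$ and $\mathcal M^\perp$, and put $\nabla^\perp=P^\perp\nabla$. The Euclidean norm is $|\cdot|$.

### A. Infinitely-Wide Convolutional Networks

Our networks have $L\ge1$ convolutional hidden layers, then $H\ge0$ dense hidden layers, then an affine output. Convolutions have stride one and circular padding. The activation is $\phi(t)=\max(t,0)$, and there is no pooling, unless stated otherwise.

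Let $S_r=\{-r,\dots,r\}^2$. Filters are supported on $S=S_s$, with $s\ge1$, and have size $q=|S|$. The *receptive fields* are the sets $a+S_{Ls}$, of size $R$. We put $\Omega=S_{2Ls}$ and $D=L+H$, and assume $n\ge4Ls+2$.

Weights and biases have independent priors $\mathcal N(0,\sigma_w^2/\text{fan-in})$ and $\mathcal N(0,\sigma_b^2)$, with $\sigma_w,\sigma_b>0$. Define doubly stochastic matrices by $A_l(a,b)=q^{-1}1_{b\in a+S}$ for $l\le L$ and $A_l(a,b)=1/d$ for $l>L$. At infinite width [14], [15], the pre-activations $z^l_a$ are centred Gaussian Processes (GPs) with kernels

$$K^1_a(x,u)=\sigma_b^2+\sigma_w^2\sum_bA_1(a,b)\,x_bu_b,$$

$$K^{l+1}_a(x,u)=\sigma_b^2+\sigma_w^2\sum_bA_{l+1}(a,b)\,\mathbb E\big[\phi(z^l_b(x))\,\phi(z^l_b(u))\big].$$

The output $f$ has kernel $K=K^{D+1}_a$, which does not depend on $a$. Setting $L=0$ gives the fully connected BNN.

Put

$$Q^l_a(v)=\sum_b(A_l\cdots A_1)(a,b)\,v_b^2,\qquad \gamma_l=\sigma_w^2(\sigma_w^2/2)^{l-1},\qquad\gamma=\gamma_{D+1}.$$

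Then $\sum_aQ^l_a(v)=|v|^2$, and $Q^l_a(v)=|v|^2/d$ for $l>L$. Let $\theta^l_a(x,u)$ be the angle in $L^2$ between $z^l_a(x)$ and $z^l_a(u)$.

**Lemma 1.** *Each $z^l_a$ is continuously differentiable in mean square. For constants $\beta_l\ge\sigma_b^2$,*

$$K^l_a(x,x)=\beta_l+\gamma_lQ^l_a(x),\qquad \operatorname{Var}\partial_vz^l_a(x)=\gamma_lQ^l_a(v).\tag{1}$$

*In particular $\nabla f(x)\sim\mathcal N(0,\frac\gamma dI)$. Moreover,*

$$\nabla_xK^{l+1}_a(x,u)=\sigma_w^2\sum_bA_{l+1}(a,b)\left[\frac{\pi-\theta^l_b}{2\pi}\nabla_xK^l_b(x,u)+\frac{\gamma_l\sin\theta^l_b}{4\pi}\sqrt{\frac{K^l_b(u,u)}{K^l_b(x,x)}}\;\nabla Q^l_b(x)\right].\tag{2}$$

*Proof.* We use induction on $l$. Since $z=z^l_b(x)$ is almost surely non-zero, $\phi(z)$ has the continuous mean-square derivative $1_{z>0}\,\partial_vz$. By symmetry, multiplying $z$ or $\partial_vz$ by $1_{z>0}$ halves its second moment. This gives (1).

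For centred jointly Gaussian $z,z'$ with variances $U,U'$, covariance $V$ and angle $\theta$, the formula of [16] is

$$2\pi\,\mathbb E[\phi(z)\phi(z')]=\sqrt{UU'-V^2}+(\pi-\theta)V.$$

The derivatives of the right side in $V$ and $U$ are $\pi-\theta$ and $\frac12\sqrt{U'/U}\sin\theta$. Both are continuous up to $\theta\in\{0,\pi\}$, and the chain rule gives (2). ∎

### B. Posterior Gradients and Adversarial Attacks

Take inputs $X=(x_1,\dots,x_N)$ in $\mathcal M$ and labels $y_i=f^{true}(x_i)+\varepsilon_i$, with independent noise $\varepsilon_i\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. The posterior mean is

$$m(x)=K(x,X)\,\mathbf K^{-1}\mathbf y,\qquad\mathbf K=K(X,X)+\sigma^2I.$$

The expected orthogonal gradient studied in [1] is $\nabla^\perp m(x)$. We say that the BNN *cancels on $\mathcal M$* if this vanishes for all such data sets and all $x\in\mathcal M$. Taking $N=1$ shows that this is equivalent to

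$$\nabla_xK(x,u)\in\mathcal M\quad\text{for all }x,u\in\mathcal M.\tag{3}$$

The Fast Gradient Sign Method (FGSM) [17], applied to a loss of the mean prediction, returns one of the points $x\pm\epsilon\operatorname{sgn}\nabla m(x)$.

## III. A Rigidity Property of Convolutional Networks

The starting point of [1] is that the values of a network on $\mathcal M$ leave its orthogonal gradient free. For CNNs this freedom can disappear.

Call a function *local* if it is a finite sum of Lipschitz functions, each depending only on the pixels of one receptive field. Every finite CNN with $H=0$ and a Lipschitz activation is local. Call $\mathcal M$ *rich* if every assignment of values to the union of two receptive fields is realised by an image in $\mathcal M$. Almost every subspace with $k\ge2R$ is rich, and none with $k<2R$ is.

**Proposition 1.** *If $\mathcal M$ is rich, every local function that vanishes on $\mathcal M$ is linear. If $\mathcal M$ is not rich, some ReLU CNN with $H=0$ vanishes on $\mathcal M$ and is not linear.*

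*Proof.* Let $\Xi$ be the set of vectors supported in a receptive field. Richness says that no non-zero vector of $\mathcal M^\perp$ is supported in the union of two receptive fields. Hence $|P(\xi-\xi')|\ge c_{\mathcal M}|\xi-\xi'|$ for $\xi,\xi'\in\Xi$, with $c_{\mathcal M}>0$.

Let $F$ be local and vanish on $\mathcal M$. Its Fourier transform $\hat F$ is a tempered distribution supported in $\Xi$. Suppose that $\operatorname{supp}\hat F\not\subseteq\{0\}$. Choose $\xi\in\operatorname{supp}\hat F$ whose set $J$ of non-zero coordinates is as large as possible. Points of $\operatorname{supp}\hat F$ near $\xi$ are non-zero on $J$, so by maximality they lie in $\mathbb R^J$.

Take a Schwartz function $\varphi$ on $\mathcal M$ whose Fourier transform equals $1$ near $P\xi$ and is supported in a small ball around $P\xi$ that avoids $0$. Set

$$F_1(x)=\int_{\mathcal M}F(x-u)\,\varphi(u)\,du.$$

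This continuous function vanishes on $\mathcal M$. It is bounded, since $F$ is Lipschitz and $\int\varphi=0$. Its transform $(\hat\varphi\circ P)\hat F$ equals $\hat F$ near $\xi$, so $F_1\neq0$. If the ball is small enough, the inequality above confines this transform to a small neighbourhood of $\xi$, and hence to $\mathbb R^J$.

Integrate $F_1$ against a Schwartz function of $x_J$. The result is a bounded function of the other coordinates with spectrum in $\{0\}$, hence a constant. Thus $F_1$ depends only on $x_J$. Every value of $x_J$ occurs in $\mathcal M$, so $F_1=0$, a contradiction. It follows that $F$ is a polynomial. Being Lipschitz with $F(0)=0$, it is linear.

If $\mathcal M$ is not rich, there are distinct $\xi,\xi'\in\Xi$ with $\xi-\xi'\perp\mathcal M$. The function $\phi(\xi\cdot x-1)-\phi(\xi'\cdot x-1)$ vanishes on $\mathcal M$ and near the origin, but not everywhere. A CNN computes it, because the earlier layers can copy pixels through $t=\phi(t)-\phi(-t)$. ∎

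In particular, take two CNNs with $H=0$ and a bounded Lipschitz activation. If they agree on a rich subspace, they agree everywhere, so there is no partner with the opposite gradient to average against.

## IV. Orthogonal Gradients under Bayesian Averaging

We now allow any number of dense hidden layers.

### A. The Subspaces on which Cancellation Holds

Consider the pixel sets $B$ such that $1_Bx\in\mathcal M$ for all $x\in\mathcal M$. They form a Boolean algebra, whose atoms partition the grid. The subspace $\mathcal M$ is the direct sum of the spaces $1_B\mathcal M$ over the atoms, and we call these its *components*. It is *connected* if the whole grid is the only atom. Since $P_{ab}=0$ for pixels in different atoms, almost every subspace with $k<d$ is connected.

**Theorem 1.** *Let $L\ge1$ and $H\ge0$.*

1. *If the BNN cancels on $\mathcal M$, every component of $\mathcal M$ has dimension at most $q$.*
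2. *If $\mathcal M$ is connected, the BNN cancels on $\mathcal M$ if and only if*

$$\frac1q\sum_{b\in a+S}x_b^2=\frac{|x|^2}d\quad\text{for all }x\in\mathcal M\text{ and all pixels }a.\tag{4}$$

*Proof.* Assume (3).

*Step 1: expansion at the origin.* We have $\nabla_xK^1_a(x,0)=0$, so iterating (2) gives

$$\nabla_xK(x,0)=\sum_{l=1}^D\sum_a\alpha^l_a(x)\,\sin\theta^l_a(x,0)\,\nabla Q^l_a(x).$$

The coefficients $\alpha^l_a$ are continuous. At $x=0$ all angles vanish, which gives $\alpha^l_a(0)=\gamma/(2\pi d)$.

By (1), the variance of $z^l_a$ has zero gradient at $0$, so $z^l_a(0)$ is orthogonal in $L^2$ to its derivatives. Therefore $t^{-1}\sin\theta^l_a(tx,0)\to c_l\sqrt{Q^l_a(x)}$ as $t\downarrow0$, where $c_l=\sqrt{\gamma_l/\beta_l}$. Apply (3) at $(tx,0)$, divide by $t^2$ and let $t\downarrow0$:

$$\sum_{l\le D}\sum_ac_l\sqrt{Q^l_a(x)}\;\nabla Q^l_a(x)\in\mathcal M\quad\text{for all }x\in\mathcal M.\tag{5}$$

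*Step 2: separating the square roots.* Discard the forms that vanish on $\mathcal M$, and group the others by proportionality on $\mathcal M$. In class $j$, write $Q^l_a=\mu^l_aQ_j$ on $\mathcal M$, with $\mu^l_a>0$. Let $W_j$ be the diagonal matrix of the form $\sum c_l\sqrt{\mu^l_a}\,Q^l_a$ on $\mathbb R^d$, the sum running over class $j$. For $v\perp\mathcal M$, (5) gives

$$\sum_j\sqrt{Q_j(x)}\;v\cdot W_jx=0\quad\text{for all }x\in\mathcal M.$$

Choose $x,w\in\mathcal M$ such that all $Q_j(w)$ are positive and the ratios $Q_j(x)/Q_j(w)$ are distinct. Such pairs are dense in $\mathcal M^2$. The non-negative quadratics $p_j(t)=Q_j(x+tw)$ are pairwise non-proportional, so no two share a complex root. With $\ell_j(t)=v\cdot W_j(x+tw)$, we have $\sum_j\ell_j\sqrt{p_j}=0$ on $\mathbb R$.

If $p_j$ has a real root, all other terms are analytic there, which forces $\ell_j=0$. For each remaining $j$, analytic continuation around a root of $p_j$ changes the sign of the $j$-th term alone, so again $\ell_j=0$. Setting $t=0$ and using density, we obtain $W_j\mathcal M\subseteq\mathcal M$. The spectral projections of $W_j$ are polynomials in $W_j$, so they also preserve $\mathcal M$. Hence the diagonal of $W_j$ is constant on each atom.

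*Step 3: part 1.* Let $B$ be an atom, and let $a\in B$ be a pixel at which some image of $\mathcal M$ is non-zero. Then $Q^1_a$ belongs to a class $j$. The diagonal of $W_j$ is positive at $a$, hence on all of $B$. On $\mathcal M$, the form $x\cdot W_jx$ is a positive multiple of $Q^1_a(x)$. So $Q^1_a$, which has rank at most $q$, is positive definite on $1_B\mathcal M$.

*Step 4: part 2.* If $\mathcal M$ is connected, every $W_j$ is a multiple of the identity. Fix a unit vector $x\in\mathcal M$. The form $\sum_{l,a}c_l\sqrt{Q^l_a(x)}\,Q^l_a(\cdot)$ has matrix $\sum_j\sqrt{Q_j(x)}\,W_j$. It therefore takes the same value at $x$ as at a constant unit image, where every $Q^l_a$ equals $1/d$. Using also $\sum_aQ^l_a(x)=1$, we obtain

$$\sum_{l,a}c_l\Big(\sqrt{Q^l_a(x)}-d^{-1/2}\Big)\Big(Q^l_a(x)-d^{-1}\Big)=0.$$

Every term is non-negative, so $Q^1_a(x)=1/d$. This is (4).

Conversely, assume (4) and let $x,u\in\mathcal M$. By polarisation $K^1_a(x,u)$ does not depend on $a$, and then neither do $K^l_a(x,u)$ and $\theta^l_a(x,u)$. The averages over $a$ of $\nabla_xK^1_a$ and $\nabla Q^l_a(x)$ are multiples of $u$ and $x$. Averaging (2) over $a$ now shows, by induction, that $\nabla_xK(x,u)\in\operatorname{span}(x,u)$. ∎

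**Remark 1.** With $3\times3$ filters, cancellation fails on every connected proper subspace of dimension ten or more. The bound $q$ cannot be lowered below $q-1$. If $2s+1$ divides $n$, the zero-mean images with period $2s+1$ in both directions form a connected subspace of that dimension, and they satisfy (4).

### B. The Size of the Surviving Gradient

Let the training inputs and the test point $x$ be independent with law $\mathcal N(0,\Sigma)$, where $\Sigma$ has range $\mathcal M$.

**Assumption 1.** There are $\lambda\ge1$ and an integer $p\ge2$ such that, for every pixel $a$, the submatrix of $\Sigma$ on $a+\Omega$ has eigenvalues in $[1/\lambda,\lambda]$, and $\sum_b|\Sigma_{ab}|^p\le\lambda$.

For example, let $\Sigma=VV^\top$, where $V$ is $d\times k$ with independent $\mathcal N(0,1/k)$ entries, so that $\mathcal M$ is uniformly distributed. Suppose $k\ge d^\eta$ for a fixed $\eta>0$. With probability tending to one, every entry of $\Sigma-I$ is $O(\sqrt{\log d/k})$. The assumption then holds with $\lambda=2$ and any $p>2/\eta$.

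Below, $c$ and $C$ denote positive constants that depend only on $s,L,H,\sigma_w,\sigma_b,\sigma,\lambda,p$. Expectations are over the inputs, the labels and $x$. For comparison, a single draw from the prior has $\mathbb E|\nabla f(x)|^2=\gamma$.

**Theorem 2.** *Let $L\ge1$ and $H\ge0$, and let Assumption 1 hold. There is $c>0$ such that the following holds whenever $k\le cd$, for every $N\ge1$.*

1. *If $f^{true}$ is drawn from the prior, then*
$$c\min\Big(1,\frac Nd\Big)\le\mathbb E|\nabla^\perp m(x)|^2\le\gamma\min\Big(1,\frac Nd\Big),\qquad\mathbb E|P\nabla m(x)|^2\le\frac{\gamma k}d.$$
2. *For every fixed measurable $f^{true}$,*
$$\mathbb E|\nabla^\perp m(x)|^2\ge c\min\Big(\frac Nd,\frac dN\Big).$$

Thus in part 1 the orthogonal gradient dominates the parallel one as soon as $N$ and $d$ are large multiples of $k$.

The proof shows that the gradients contributed by different training points spread over many directions, too many for $\mathbf K^{-1}$ to suppress. We first show that the dense layers only rescale each contribution.

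**Lemma 2.** *For $x\in\mathcal M$,*

$$\nabla_x^\perp K(x,u)=\frac{\kappa(x,u)}d\,P^\perp h(x,u),\qquad h_a(x,u)=\psi(x_{a+\Omega},u_{a+\Omega}),$$

*where $c\le\kappa\le C$. The function $\psi$ is continuous and does not depend on $a$ or $d$. It satisfies $|\psi(\xi,\xi')|\le C(1+|\xi'|)$, and $\psi(0,\cdot)$ is not a polynomial.*

*Proof.* Put $h=d\,\nabla_xK^{L+1}$. For $l>L$ we have $\nabla Q^l(x)=2x/d\in\mathcal M$. So (2) gives the identity, with

$$\kappa=\prod_{l=L+1}^{D}\frac{\sigma_w^2(\pi-\theta^l)}{2\pi}.$$

These layers have $K^l\ge0$, hence $\theta^l\le\pi/2$, which bounds $\kappa$. Next,

$$h_a=\sigma_w^2\sum_{b\in a+S_{Ls}}\mathbb E\big[1_{z^L_b(x)>0}\;\partial_{x_a}z^L_b(x)\;\phi(z^L_b(u))\big].$$

This involves only pixels of $a+\Omega$, in a way that does not depend on $a$ or $d$. Continuity and the growth bound follow from Lemma 1 and Cauchy–Schwarz.

Finally take $x=0$ and $u=te_a$, where $e_a$ is the indicator of pixel $a$. By (2), $h_a=t\chi(t)$, where $\chi$ is a positive combination of products $\prod_{l\le L}(\pi-\theta^l_{b_l})$ with $b_1\in a+S$. All angles vanish at $t=0$, while $\theta^1_{b_1}>0$ for $t\ne0$. So $\chi$ is continuous, bounded and non-constant, and $t\chi(t)$ is not a polynomial. ∎

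We use three standard facts about the Wiener chaos expansion [18]. Let $U,U'$ be centred jointly Gaussian vectors with largest canonical correlation $\rho$.

- The chaos components of a function of $U$ are functions of $U$.
- The degree-$j$ components of functions of $U$ and of $U'$ have correlation at most $\rho^j$ in absolute value.
- On polynomials of degree below $p$, the $L^4$ and $L^2$ norms are comparable, with a constant depending only on $p$.

**Lemma 3.** *Fix $x$ and let $u\sim\mathcal N(0,\Sigma)$. Let $r_a(u)$ be $h_a(x,u)$ minus its $L^2$ projection onto polynomials in $u$ of degree below $p$, and put $\Gamma=\mathbb E_u[rr^\top]$. Then $\mathbb E_ur_a^4\le C$ and $\|\Gamma\|_{op}\le C$ for every $x$. Moreover $\mathbb E_x\operatorname{tr}\Gamma\ge c_0d$ for a constant $c_0>0$.*

*Proof.* The moment bound follows from the growth of $\psi$ and the third fact. By the first fact, $r_a$ depends only on $u_{a+\Omega}$. By Assumption 1, the largest canonical correlation of $u_{a+\Omega}$ and $u_{b+\Omega}$ satisfies

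$$\rho_{ab}\le\lambda\sum_{i,j\in\Omega}|\Sigma_{a+i,b+j}|.$$

The second fact gives $\sum_b|\Gamma_{ab}|\le C\sum_b\rho_{ab}^p\le C$, and hence $\|\Gamma\|_{op}\le C$.

Let $e(\xi)$ be the squared distance from $\psi(\xi,\cdot)$ to the polynomials of degree below $p$, in $L^2(\mathcal N(0,I/\lambda))$. By Lemma 2 and dominated convergence, $e$ is continuous and $e(0)>0$. The common density of $u_{a+\Omega}$ and $x_{a+\Omega}$ is at least $c$ times that of $\mathcal N(0,I/\lambda)$. Therefore $\Gamma_{aa}\ge c\,e(x_{a+\Omega})$, and $\mathbb E_x\Gamma_{aa}\ge c_0$. ∎

*Proof of Theorem 2.* Let $G$ and $T$ be the $N\times d$ matrices with rows

$$G_i=\nabla^\perp_xK(x,x_i),\qquad T_i=r(x_i)/\kappa(x,x_i).$$

Then $\nabla^\perp m(x)=G^\top\mathbf K^{-1}\mathbf y$. We use the Frobenius inner product and norm, and put $\nu=\min(N,d)$. Since $\mathbb E_u[hr^\top]=\Gamma$,

$$\mathbb E\langle G,T\rangle=\frac Nd\,\mathbb E\operatorname{tr}(P^\perp\Gamma)\ge\frac Nd(c_0d-Ck)\ge\frac{c_0N}2\tag{6}$$

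when $k/d$ is small enough. Lemmas 2 and 3 give $\mathbb E\|G\|^2\le CN/d$ and $\mathbb E\|T\|^2\le CNd$. The rows of $T$ are independent given $x$, so

$$\mathbb E\|TT^\top\|^2\le C\big(N\,\mathbb E|r|^4+N^2\,\mathbb E\|\Gamma\|^2\big)\le C(Nd^2+N^2d)\le CN^2d^2/\nu.$$

Let $\Pi$ be the spectral projection of $\mathbf K$ for the eigenvalues above $\tau N/\nu$, with $\tau$ to be chosen. Since $\mathbb E\operatorname{tr}\mathbf K\le CN$, we have $\mathbb E\operatorname{rank}\Pi\le C\nu/\tau$. By Cauchy–Schwarz,

$$\mathbb E\|\Pi T\|^2=\mathbb E\langle\Pi,TT^\top\rangle\le CNd\,\tau^{-1/2},\qquad|\mathbb E\langle G,\Pi T\rangle|\le CN\tau^{-1/4}.$$

Fix a constant $\tau$ for which the last bound is at most $c_0N/4$. Then (6) gives $\mathbb E\langle(I-\Pi)G,T\rangle\ge c_0N/4$, and Cauchy–Schwarz gives $\mathbb E\|(I-\Pi)G\|^2\ge cN/d$. As $\mathbf K^{-j}\succeq(\nu/(\tau N))^j(I-\Pi)$, we conclude that

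$$\mathbb E\operatorname{tr}\big(G^\top\mathbf K^{-j}G\big)\ge c\Big(\frac\nu N\Big)^j\frac Nd,\qquad j=1,2.\tag{7}$$

Given the inputs, $\mathbf y$ has covariance $\mathbf K$ in part 1 and $\sigma^2I$ in part 2. The two lower bounds therefore follow from (7) with $j=1$ and $j=2$.

For the upper bounds, condition on the inputs and $x$. The vector $\nabla m(x)$ is the conditional expectation of $\nabla f^{true}(x)$ given $\mathbf y$. Its covariance has rank at most $N$ and is bounded by $\frac\gamma dI$. Taking traces against $P^\perp$ and $P$ completes the proof. ∎

### C. Gradient-Based Attacks

A large gradient yields an attack if the prediction is nearly linear over the step. We now verify this.

**Corollary 1.** *Let Assumption 1 hold, and let $k\le cd$ and $\epsilon\le c$ for a small enough constant $c$. Suppose that either*

- *$N\ge d$ and $f^{true}$ is drawn from the prior of the BNN, or*
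- *$N=d$ and $f^{true}(x)=w\cdot x$, with $|w|^2\le k/d$.*

*If $L\ge1$, the FGSM step $\delta=\epsilon\operatorname{sgn}\nabla m(x)$ satisfies, for both signs,*

$$\pm\,\mathbb E\big[m(x\pm\delta)-m(x)\big]\ge c\,\epsilon\sqrt d.$$

*For the fully connected BNN, in contrast,*

$$\mathbb E\sup_{|\delta|_\infty\le\epsilon}|m(x+\delta)-m(x)|\le C\epsilon\sqrt k.$$

In the second case both BNNs are trained on the same data. For the random $\Sigma$ above, whose non-zero eigenvalues have order $d/k$, the bound on $w$ allows targets with variance of order one.

*Proof.* Condition on the inputs and $x$, and write $m=m_0+g$, where $m_0$ is deterministic and $g$ is a centred GP. The covariance of $g$ is $K(\cdot,X)\mathbf K^{-1}K(X,\cdot)$ in the first case and $\sigma^2K(\cdot,X)\mathbf K^{-2}K(X,\cdot)$ in the second. Both are dominated by $K$ in the positive semi-definite order.

In the first case $m_0=0$. In the second, $m_0$ is the ridge fit to noiseless labels, so its norm in the reproducing kernel Hilbert space of $K$ is at most that of $f^{true}$. The two summands of $\phi(z)=z/2+|z|/2$ are uncorrelated processes, so by induction $K(x,u)-c\,x\cdot u/d$ is positive semi-definite. The squared norm of $f^{true}$ is therefore at most $Cd|w|^2\le Ck$. By (1), $m_0$ is $C\sqrt{k/d}$-Lipschitz. It contributes at most $C\epsilon\sqrt k$ to each increment of $m$, and to $\epsilon|\nabla m(x)|_1$.

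We use the Sudakov–Fernique inequality [19] in the following form. Let $Y$ be a centred GP on a set $E\ni0$, with $Y(0)=0$, that is $\ell$-Lipschitz in $L^2$. Then

$$\mathbb E\sup_E|Y|\le2\ell\;\mathbb E\sup_{\delta\in E}\zeta\cdot\delta,\qquad\zeta\sim\mathcal N(0,I).\tag{8}$$

In the fully connected case, $g(x+\delta)$ depends only on $P\delta$ and $|P^\perp\delta|$. It therefore suffices to let $\delta$ range over a ball of radius $\epsilon\sqrt d$ in a space of dimension $k+1$. Then (8), with $\ell=\sqrt{\gamma/d}$, gives the claim.

Now let $L\ge1$ and $|x'-x|_\infty\le\epsilon$. By (1), $z^l_b(x)$ and $z^l_b(x')$ are within $C\epsilon$ in $L^2$ and have norms at least $\sigma_b$. So their signs differ with probability $\theta^l_b/\pi\le C\epsilon$. Let $e_l$ be the average over $a$ of $\operatorname{Var}(\partial_vz^l_a(x)-\partial_vz^l_a(x'))$. We have $e_1=0$. The derivative of $\phi(z)$ is $1_{z>0}\partial_vz$, so Cauchy–Schwarz on the event of a sign change gives

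$$e_{l+1}\le2\sigma_w^2e_l+C\sqrt\epsilon\;\frac1d\sum_bQ^l_b(v).$$

Hence $\operatorname{Var}(\partial_vf(x)-\partial_vf(x'))\le C\sqrt\epsilon\,|v|^2/d$, and the same bound holds for $g$. The remainder

$$Y(\delta)=g(x+\delta)-g(x)-\delta\cdot\nabla g(x)$$

is thus $C\epsilon^{1/4}d^{-1/2}$-Lipschitz in $L^2$ on the cube $|\delta|_\infty\le\epsilon$. By (8), $\mathbb E\sup|Y|\le C\epsilon^{5/4}\sqrt d$.

Each coordinate of $\nabla g(x)$ is conditionally Gaussian, with variance at most $\gamma/d$. Averaging over the inputs and $x$, and using (7), we obtain

$$\mathbb E|\nabla g(x)|_1\ge c\sqrt d\;\mathbb E|\nabla g(x)|^2\ge c\sqrt d.$$

The FGSM step has $\delta\cdot\nabla m(x)=\epsilon|\nabla m(x)|_1$. Its expected effect is therefore at least $\epsilon\sqrt d\,\big(c-C\epsilon^{1/4}-C\sqrt{k/d}\big)$. Taking $\epsilon$ and $k/d$ small enough completes the proof. ∎

### D. The Large-Data Limit

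Without dense hidden layers, Proposition 1 gives explicit constants.

**Theorem 3.** *Let $H=0$, let $\mathcal M$ be rich, and let $x_1,x_2,\dots$ be dense in $\mathcal M$. Draw $f^{true}=f$ from the prior, and let $m_N$ be the posterior mean given the first $N$ labels. Fix $x,v\in\mathbb R^d$.*

1. *For the ReLU activation, $\lim_N\mathbb E(\partial_vm_N(x))^2\ge\frac12\mathbb E(\partial_vf(x))^2$. Equality holds if $L=1$ and $v\perp\mathcal M$.*
2. *If the activation is bounded, with bounded continuous derivative, then $\nabla m_N(x)\to\nabla f(x)$ in mean square. The same holds for ReLU with global average pooling before the output, if some image in $\mathcal M$ has non-zero mean.*

*Proof.* The variable $\partial_vm_N(x)$ is the $L^2$ projection of $\partial_vf(x)$ onto the span of $y_1,\dots,y_N$. Hence $\partial_vf(x)-\partial_vm_N(x)$ converges in $L^2$ to a variable $Z$ that is orthogonal to all labels. For $u\in\mathcal M$, averages of labels at nearby inputs converge to $f(u)$. The function $F(u)=\mathbb E[Zf(u)]$ therefore vanishes on $\mathcal M$. It also satisfies $\partial_vF(x)=\mathbb EZ^2$.

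We may realise $f$ as a sum of processes that are Lipschitz in $L^2$, each depending on one receptive field. So $F$ is local, and it is linear by Proposition 1.

If the activation is bounded, then $F$ is bounded, hence zero. With pooling, $F$ is invariant under shifts of the image, so it is a multiple of the mean pixel value. Since it vanishes on $\mathcal M$, it is again zero. In both cases $Z=0$, which proves part 2.

In part 1, $K\ge0$. Linearity of $F$, Cauchy–Schwarz and (1) give, for $t>0$,

$$\mathbb EZ^2=\frac{F(tv)-F(-tv)}{2t}\le\frac{\sqrt{\mathbb EZ^2}}{2t}\Big(2\beta_{D+1}+\frac{2\gamma t^2|v|^2}d\Big)^{1/2}.$$

Letting $t\to\infty$ gives $\mathbb EZ^2\le\gamma|v|^2/(2d)$, which is the stated inequality.

If $L=1$, the splitting $\phi(z)=z/2+|z|/2$ shows that $f$ has an independent linear summand with kernel $\gamma\,x\cdot u/(2d)$. Its derivative along $v\perp\mathcal M$ is independent of the labels and of the other summand. This gives the reverse inequality. ∎

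### E. Extension to Classification

Theorem 1 also holds for the latent function in binary classification with a logistic or probit likelihood. The posterior mean is still a linear combination of the functions $K(\cdot,x_i)$, and for one positively labelled point the coefficient is positive. So cancellation is again equivalent to (3).

Part 2 of Theorem 2 uses only that the labels are independent given the inputs, with variances bounded below. It therefore covers regression on $\pm1$ labels that are flipped with a fixed probability in $(0,1)$, with a constant depending on that probability.

## V. Consequences and Limitations of our Results

- The cancellation theorem of [1] for fully connected BNNs is unaffected. It rests on the rotation invariance of their prior, which a convolutional first layer removes however many dense layers follow.
- The failure occurs at infinite width, with exact inference, on an exactly flat data manifold. Better samplers cannot repair it. Projecting test inputs onto $\mathcal M$ does remove the orthogonal gradient, and changes no prediction on $\mathcal M$.
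- For subspaces with several components, Theorem 1 gives only a necessary condition.
- Theorem 2 and Corollary 1 are bounds in expectation, for Gaussian inputs and networks without pooling. We have not tracked how their constants depend on depth and filter size.
- Proposition 1 and Theorem 3 use values on the whole subspace. They also require $H=0$ and receptive fields of size at most $k/2$.

## VI. A Worked Example

Let $n$ be even, and let $\mathcal M$ consist of the images with frequencies in $\{-\omega,\dots,\omega\}^2$, where $2Ls+1\le\omega\le n/2-1$. The entries of $P$ at adjacent pixels are non-zero, so $\mathcal M$ is connected. Its dimension exceeds $q$, so by Theorem 1 cancellation fails for every $H$.

Trigonometric polynomials of degree $\omega$ interpolate arbitrary values at $2\omega+1$ points. Two receptive fields occupy at most $4Ls+2$ rows and columns, so $\mathcal M$ is also rich.

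Let $\Delta$ be the difference between horizontally adjacent pixels, put $j=2Ls$, and consider the roughness measure

$$f^{true}(x)=\Big(\frac n{2\pi\omega}\Big)^j\,\frac1d\sum_a|(\Delta^jx)_a|.$$

On $\mathcal M$ we have $|\Delta x|\le(2\pi\omega/n)|x|$. Hence the predictor $f^{true}\circ P$ has zero loss and changes by at most $\epsilon$ under any attack of $\ell_\infty$ strength $\epsilon$. The task has a robust solution.

A ReLU CNN with $H=0$ computes the displayed formula exactly. By Proposition 1, every local function $F$ with zero loss on $\mathcal M$ equals that formula plus a linear function. Let $\delta$ be the image of vertical stripes with alternating values $\pm\epsilon$, so that $|(\Delta^j\delta)_a|=2^j\epsilon$. For every $x\in\mathcal M$, the triangle inequality gives

$$\frac{F(x+\delta)+F(x-\delta)}2-F(x)\ \ge\ \epsilon\Big(\frac n{\pi\omega}\Big)^{2Ls}-f^{true}(x).$$

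The left side is the same for all such $F$, so averaging does not change it. On images with $f^{true}(x)=O(1)$, every ensemble of these zero-loss CNNs is therefore moved by a constant at attack strength $O((\pi\omega/n)^{2Ls})$. This holds for any width, prior or training method.

## VII. Conclusions

Whether Bayesian averaging removes orthogonal gradients depends on the architecture. A convolutional network sees an image through its patches, and the patches of low-dimensional data can fill their whole space. The data then constrain the network in directions in which no training image varies, and the posterior mean inherits the resulting gradient. It remains open to find the finite-sample rate with pooling, and its dependence on depth.
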